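# A short proof of the error bound for prototypes with spheres of influence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Ratsaby bounded the generalization error of classifiers built from labeled prototypes with spheres of influence, in terms of the margin error on a training sample and a covering number of the input space. We give a short proof of their theorem from first principles. A cover of the space by $n$ small balls determines at most $3^n$ sets, one of which lies between the errors of the classifier and its margin errors. One application of Markov's inequality handles all these sets, for all $n$ at once. The argument needs no cover of a function class, no symmetrization, and no separate union bounds over the margin, the radii or the number of prototypes. It also improves the constants and removes the logarithmic factor from the bound.

*Keywords:* Classification, prototypes, margin, generalization error

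## 1. Introduction

Prototype methods, such as Learning Vector Quantization, classify a point by comparing it with a stored collection of labeled points. When the comparison uses only distances, it makes sense in any metric space. Anthony and Ratsaby [2] introduced a classifier of this kind, in which each prototype casts a vote that fades linearly with distance and vanishes at the distance of the nearest oppositely labeled prototype. Their main result [2, Theorem 5.1] is an error bound that holds simultaneously for all sets of prototypes and all margins.

Their proof has four parts. It shows that the discriminant functions are Lipschitz. It covers the class of discriminants in the supremum norm by quantizing their values. It applies a general large-margin theorem, imported from [1]. Finally, it takes union bounds over the number of prototypes and over dyadic ranges of the Lipschitz constant.

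In this paper we keep only the first part, which takes one line. A Lipschitz function that classifies a point with a large margin has constant sign on a small ball containing that point. It is therefore enough to record, for each ball of a fixed cover of the space, whether the function is positive throughout, negative throughout, or neither. There are finitely many such records, and they are determined before the sample is drawn, so an elementary estimate takes the place of the large-margin theorem. No result from the literature is assumed.

The tools themselves are familiar. The closest earlier argument that we know is that of Xu and Mannor [12]. They divide the space into labeled cells, control the frequencies of the cells, and make their bound uniform in the number of cells. Their deviation term has order $\sqrt{n/m}$ for $n$ cells and $m$ examples, which does not give the $1/m$ rate of [2]. Approximating by inclusion is the classical idea of bracketing, which Hanneke, Kontorovich and Kornowski [9] use for smooth real-valued functions on metric spaces. Our probabilistic step is a standard 'Occam' bound [5, 6, 11]. The contribution here is to combine these ideas into a brief proof of the whole of the theorem in [2], in a stronger form.

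## 2. Classifiers based on spheres of influence

We use the definitions of [2]. Let $(\mathcal X,d)$ be a metric space of finite diameter. Let $\Pi=\{p_1,\dots,p_k\}\subseteq\mathcal X$ be the disjoint union of non-empty sets $\Pi^+$ and $\Pi^-$ of positive and negative *prototypes*. Write $\sigma_i\in\{-1,1\}$ for the label of $p_i$, and $r_i>0$ for the distance from $p_i$ to the nearest prototype with the other label. The open ball of radius $r_i$ about $p_i$ is its *sphere of influence*. The *discriminant* is

$$f_\Pi(x)=\sum_{i=1}^k\sigma_i\left[1-\frac{d(x,p_i)}{r_i}\right]_+,$$

where $[u]_+=\max(u,0)$. The classifier is $h_\Pi=\operatorname{sgn}(f_\Pi)$, with the convention $\operatorname{sgn}(0)=1$.

## 3. Generalization performance of the classifiers

### 3.1. The probabilistic model

Let $P$ be a Borel probability measure on $Z=\mathcal X\times\{-1,1\}$, let $m$ be a positive integer, and let $\delta\in(0,1)$. These are arbitrary, and fixed from now on. The training sample $\mathbf z=((x_1,b_1),\dots,(x_m,b_m))$ is drawn according to $P^m$. For $A\subseteq Z$, put

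$$P_{\mathbf z}(A)=\frac1m\,|\{i:(x_i,b_i)\in A\}|.$$

The *error* of $f:\mathcal X\to\mathbb R$ (or of the classifier $\operatorname{sgn}(f)$), and its *sample error at margin* $\gamma>0$, are

$$\operatorname{er}_P(f)=P\{(x,b):\operatorname{sgn}(f(x))\ne b\},\qquad 
\operatorname{er}^\gamma_{\mathbf z}(f)=P_{\mathbf z}\{(x,b):bf(x)<\gamma\}.$$

### 3.2. A generalization result for countably many sets

The following Occam bound is the only probabilistic step. Its proof is the usual exponential-moment calculation, as in [6].

**Theorem 3.1.** *Let $\mathcal A_1,\mathcal A_2,\dots$ be fixed families of measurable subsets of $Z$, with $|\mathcal A_n|\le3^n$. With $P^m$ probability at least $1-\delta$, for all $n\ge 1$ and all $A\in\mathcal A_n$,*

$$P(A)\le(2\ln2)\,P_{\mathbf z}(A)+\frac2m\left(n\ln6+\ln\frac1\delta\right).$$

**Proof:** For each $A$, independence gives

$$\mathbb E\,2^{-mP_{\mathbf z}(A)}=\left(1-\frac{P(A)}2\right)^m\le e^{-mP(A)/2}.$$

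Hence the non-negative random variable

$$W=\sum_{n\ge1}\ \sum_{A\in\mathcal A_n}6^{-n}\,e^{mP(A)/2}\,2^{-mP_{\mathbf z}(A)}$$

has expectation at most $\sum_{n\ge1}3^n6^{-n}=1$. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. In that case every term of $W$ is at most $1/\delta$, and taking logarithms gives the result. □

## 4. Covering the errors of the discriminants

### 4.1. A Lipschitz bound

Call $f:\mathcal X\to\mathbb R$ *$R$-Lipschitz* if $|f(x)-f(x')|\le R\,d(x,x')$ for all $x,x'$. The next observation is due to Anthony and Ratsaby [2, Theorem 4.1], and we include its proof.

**Theorem 4.1.** *If $\sum_{i=1}^k1/r_i\le R$, then $f_\Pi$ is $R$-Lipschitz.*

**Proof:** By $|[u]_+-[v]_+|\le|u-v|$ and the triangle inequality,

$$|f_\Pi(x)-f_\Pi(x')|\le\sum_{i=1}^k\frac{|d(x,p_i)-d(x',p_i)|}{r_i}\le R\,d(x,x').\qquad\square$$

### 4.2. Labeling the balls of a cover

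For $\alpha>0$, the *covering number* $\mathcal N(\mathcal X,\alpha,d)$ is the least number of closed balls of radius $\alpha$, centred in $\mathcal X$, that cover $\mathcal X$. If there is no finite cover, it is $\infty$ and any error bound involving it is vacuous.

For each $n\ge1$, let

$$\rho_n=\inf\{\alpha>0:\mathcal N(\mathcal X,\alpha,d)\le n\},$$

and fix a cover $\mathcal C_n$ of $\mathcal X$ by at most $n$ closed balls of radius $2\rho_n$. If $\rho_n>0$, such a cover exists by the definition of $\rho_n$. If $\rho_n=0$, then $\mathcal X$ has at most $n$ points, since $n$ sufficiently small balls cannot cover $n+1$ given distinct points. In that case we take the singletons.

Now give each ball of $\mathcal C_n$ the label $1$, the label $-1$, or no label, and form the set

$$A=\{(x,b)\in Z: x\text{ lies in no ball labeled }b\}.$$

Let $\mathcal A_n$ be the family of sets obtained in this way. It consists of at most $3^n$ Borel sets, and it does not depend on the sample or on the prototypes.

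**Theorem 4.2.** *Let $R,\gamma>0$, and suppose that $n=\mathcal N(\mathcal X,\gamma/(5R),d)$ is finite. For every $R$-Lipschitz $f$, there is $A\in\mathcal A_n$ such that*

$$\{(x,b):\operatorname{sgn}(f(x))\ne b\}\ \subseteq\ A\ \subseteq\ \{(x,b):bf(x)<\gamma\}.$$

**Proof:** Give a ball of $\mathcal C_n$ the label $b$ if $bf>0$ throughout it, and leave it unlabeled if neither sign qualifies. Let $A$ be the resulting set. If $(x,b)\notin A$, then $bf(x)>0$, so $\operatorname{sgn}(f(x))=b$. This is the first inclusion.

For the second, suppose that $bf(x)\ge\gamma$, and take a ball of $\mathcal C_n$ containing $x$. Its diameter is at most $4\rho_n\le4\gamma/(5R)$, so $bf\ge\gamma/5>0$ throughout it. The ball is therefore labeled $b$, and $(x,b)\notin A$. □

## 5. A generalization error bound for prototype-based classifiers

The error bound now follows, and it applies to every Lipschitz discriminant.

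**Theorem 5.1.** *With $P^m$ probability at least $1-\delta$, for all $R>0$, all $\gamma>0$ and all $R$-Lipschitz $f:\mathcal X\to\mathbb R$,*

$$\operatorname{er}_P(f)\le(2\ln2)\operatorname{er}^\gamma_{\mathbf z}(f)+\frac2m\left(\mathcal N\!\left(\mathcal X,\frac{\gamma}{5R},d\right)\ln6+\ln\frac1\delta\right).\tag{1}$$

*In particular, on this event, (1) holds for every $f=f_\Pi$ with $\sum_i1/r_i\le R$.*

**Proof:** Apply Theorem 3.1 to the families $\mathcal A_n$ of Section 4.2, and let $\mathbf z$ satisfy its conclusion. Given $R$, $\gamma$ and $f$, we may assume that $n=\mathcal N(\mathcal X,\gamma/(5R),d)$ is finite. The set $A\in\mathcal A_n$ of Theorem 4.2 satisfies $\operatorname{er}_P(f)\le P(A)$ and $P_{\mathbf z}(A)\le\operatorname{er}^\gamma_{\mathbf z}(f)$, which gives (1). The last assertion follows from Theorem 4.1. □

The theorem of Anthony and Ratsaby is a term-by-term weakening of (1). As in their paper, let $(\delta_i)_{i\ge1}$ and $(\alpha_i)_{i\ge1}$ be decreasing sequences of positive numbers, with sums $\delta$ and $1$ respectively.

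**Corollary 5.2** ([2, Theorem 5.1]). *With $P^m$ probability at least $1-\delta$, the following holds for every positive integer $k$, every $R\ge1$ and every $\gamma\in(0,k]$. If $\Pi$ is a set of $k$ prototypes with $\sum_{i=1}^k1/r_i\le R$, then*

$$\operatorname{er}_P(f_\Pi)\le3\operatorname{er}^\gamma_{\mathbf z}(f_\Pi)+\frac4m\left(N\ln\frac{11k(2R+1)}\gamma+\ln\frac{4k}{\gamma\,\alpha_k\,\delta_{\lfloor\log_2(2R)\rfloor}}\right),$$

*where $N=\mathcal N\left(\mathcal X,\dfrac{\gamma}{4(2R+1)},d\right)$.*

**Proof:** We have $2\ln2<3$. Since $5R\le4(2R+1)$, the covering number in (1) is at most $N$. Finally, $\gamma\le k$, $\alpha_k\le1$ and $\delta_i\le\delta$ for all $i$, so

$$6\le\frac{11k(2R+1)}\gamma\qquad\text{and}\qquad\frac1\delta\le\frac{4k}{\gamma\,\alpha_k\,\delta_{\lfloor\log_2(2R)\rfloor}}.\qquad\square$$

The prototypes, and the numbers $k$, $R$ and $\gamma$, may all be chosen after seeing the sample. They serve only to select a set from one of the families $\mathcal A_n$, and Theorem 3.1 already covers every such set. This is why uniformity needs no further argument.

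The order of (1), covering number divided by sample size, cannot be improved in general, even for prototype classifiers. To see this, we use a distribution of the type in [7]. For $1\le n\le m$, let $\mathcal X=\{0,1,\dots,n+1\}$, with distinct points at distance $1$. Let the label always be $-1$, put mass $1/(4m)$ on each of $1,\dots,n$, and put the remaining mass on $0$. Take $\Pi^+=\{n+1\}$, and let $\Pi^-$ be the set of sample points. With $\gamma=1$ and $R=|\Pi|$, the margin error is zero and the covering number in (1) is $n+2$. The expected number of draws from $\{1,\dots,n\}$ is $n/4$, so with probability at least $1/2$, at least half of these points are unseen. At each such point $f_\Pi=0$, so it is misclassified, and therefore $\operatorname{er}_P(f_\Pi)\ge n/(8m)$.

Theorem 5.1 may also be compared with other work on Lipschitz classifiers. Von Luxburg and Bousquet [10] bound the error through Rademacher averages, and Gottlieb, Kontorovich and Krauthgamer [8] do so through the fat-shattering dimension. Like [2], both rely on general uniform convergence theorems, of the kind usually proved by symmetrization (see, for example, [4]). Ashlagi, Livni, Moran and Waknine [3] treat margin classifiers as three-valued 'partial concepts', much as we label balls. They identify the fat-shattering dimension of the Lipschitz class with a packing number of the space. Through the learning theory of partial concepts, this gives a sample complexity with no extra logarithmic factor, for a suitable algorithm, when the distribution is realizable with a margin. Inequality (1) holds for all Lipschitz functions simultaneously, and for any distribution.

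## 6. Conclusions

The error bound for prototypes with spheres of influence follows from the triangle inequality, a count of the labelings of a cover, and Markov's inequality. This proof also shows that the number of prototypes, their radii and the margin need enter the complexity term only through the ratio $\gamma/R$. The form of the discriminant was used only in Theorem 4.1, so the same bound holds for any other Lipschitz rule for combining the influence of prototypes.
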